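\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\R{{\bf R}}\def\E{{\bf E}}\def\P{{\bf P}}
\def\F{{\cal F}}\def\OO{{\cal O}}\def\NN{{\cal N}}\def\HH{{\cal H}}
\def\G{\Gamma}\def\e{\varepsilon}\def\p{\partial}
\def\esssup{\mathop{\rm ess\,sup}}
\def\Int{\mathop{\rm int}}\def\dist{\mathop{\rm dist}}
\def\one{{\bf 1}}
\title{First order BSPDEs in higher dimension:\\ uniqueness and boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the first order backward stochastic partial differential equation (BSPDE) for a control problem in $\R^n$. The rate is restricted to a closed convex set, and the terminal state to a closed convex set with non-empty interior. The rewards are random, concave, and subject to power growth bounds. The filtration only has to satisfy the usual conditions. We prove that, under local integrability and one-sided growth conditions, the value function is the only locally Lipschitz solution such that the Hamiltonian is affine on each of its generalized gradients. At boundary points, the same requirement serves as the boundary condition. This answers the uniqueness question for multi-commodity swing options left open in Dokuchaev (2017). We also prove that the equation holds at every interior point with an arbitrary supergradient. Examples show that the earlier formulation, with right partial derivatives and zero boundary values, has to be corrected.
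\end{abstract}

\section{Introduction}
Bender and Dokuchaev (2016, 2017) described the price of a swing option on one commodity by a first order BSPDE, without assuming any evolution law for the payoff process. They obtained two uniqueness theorems. The first one concerns solutions for which an associated differential inclusion can be solved from every initial point. The second one concerns solutions that are continuously differentiable in the state. The value function has this property if the payoff is left-continuous in expectation, but not in general. Dokuchaev (2017, Theorem 3.1) stated a similar equation in dimension $n$ for linear and linear-quadratic rewards, and left uniqueness for $n>1$ open (Remark 3.1 there).

Backward SPDEs entered non-Markovian control with Peng (1992). For first order equations, Qiu and Wei (2019) proved uniqueness of viscosity solutions, and Cardaliaguet and Souganidis (2022) proved uniqueness of semiconcave solutions for smooth convex Hamiltonians. The most general uniqueness theorem known to us is due to Qiu (2026), and it allows controlled degenerate diffusion. These three papers assume a Brownian filtration and no state constraint. Terminal constraints were treated in liquidation problems, where the value is homogeneous in the controlled state; see Horst {\em et al} (2016) and Fu {\em et al} (2026). None of these results covers volume constraints in higher dimension with a general filtration.

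The present paper proves existence, comparison and uniqueness in this setting, for concave rewards satisfying the growth bounds (\ref{growth}) below. The equation alone does not determine the value function, even among concave Lipschitz fields (Example \ref{ex1}). Apart from growth conditions, what is missing is the following property:
\begin{quote}
for almost every time, almost surely, the Hamiltonian is affine on the generalized gradient of the solution at every point of the closed domain.
\end{quote}
This can be checked for each $(t,\omega)$ separately, without test fields or controlled trajectories. In the interior, it holds for every continuously differentiable field. Unlike differentiability, it always holds for the value function, even if the data are only measurable in time. We also show that the equation holds at every interior point with any supergradient. By contrast, the vector of right partial derivatives and the zero boundary values used in Dokuchaev (2017) can both give a wrong answer (Example \ref{ex2}).

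The affinity condition has deterministic predecessors. Rockafellar and Wolenski (2000) showed that the value function of an autonomous fully convex problem satisfies the Hamilton--Jacobi equation with every space-time subgradient. Bernard (2013) studied entropy conditions of Oleinik type that compare the Hamiltonian with its envelopes on the superdifferential of a semiconcave function. In the stochastic case, a variation of the control moves the state by a random amount, which cannot be offset by a change of the initial point. The main step of our proof (Lemma \ref{key}) removes this mismatch by averaging over time scales, without violating the terminal constraint. In the comparison proof, we follow the spatial maximum of the difference between a subsolution and a smooth supersolution, as in Qiu and Wei (2019). The supersolutions come from convex duality in the style of Bismut (1973).

\section{Problem setting}
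Let $(\Omega,\F,\P)$ be a complete probability space with a right-continuous complete filtration $\{\F_t\}_{t\in[0,T]}$, and let $\E_t=\E\{\cdot|\F_t\}$. All martingales are taken RCLL (right-continuous with left limits). The letter $N$ denotes non-negative martingales on $[0,T]$, and $C$ denotes non-random constants that may change from line to line. We write $B(x,\delta)$ for a closed ball and $\sigma_A(\nu)=\sup_{x\in A}\nu^\top x$.

Let $K,\G\subset\R^n$ be non-empty closed convex sets, with $\Int\G\ne\emptyset$. Let $f(t,y,v)$ be a real progressively measurable field that is continuous and concave in $(y,v)\in\R^n\times K$. Let $g(y)$ be a real $\F_T$-measurable field that is continuous and concave in $y\in\G$. Throughout the paper, we assume that
\begin{equation}\label{growth}
\begin{gathered}
-h(t)-C(|y|^r+|v|^r)\le f(t,y,v)\le h(t)-c|v|^r,\\
-\xi-C|y|^r\le g(y)\le\xi
\end{gathered}
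\end{equation}
on these sets. Here $r>1$ and $c>0$ are constants, $h\ge1$ is progressively measurable, $\xi\ge1$ is $\F_T$-measurable, and $\E(\xi+\int_0^Th\,ds)<\infty$. Let $M(t)=\E_t(\xi+\int_0^Th\,ds)$. We set $f=-\infty$ for $v\notin K$ and $g=-\infty$ outside $\G$.

The Hamiltonian is
\[
H(t,y,p)=\max_{v\in K}\,\bigl(f(t,y,v)+v^\top p\bigr).
\]
By (\ref{growth}) and Young's inequality, there is a constant $C_0$ such that the maximizers satisfy $|v|\le C_0(h(t)+|y|+|p|^{1/(r-1)})$. Hence $H$ is continuous in $(y,p)$, and
\begin{gather}
-C(h(t)+|y|^r+|p|)\le H(t,y,p)\le h(t)+C|p|^{r/(r-1)},\label{H1}\\
H(t,y,p')-H(t,y,p)\le C_0\bigl(h(t)+|y|+|p'|^{1/(r-1)}\bigr)|p'-p|.\label{H2}
\end{gather}

\subsection{Optimal control problem}
Let $U(t)$ be the set of progressively measurable $K$-valued processes $u$ with $\int_t^T|u|ds<\infty$ a.s. For an $\F_t$-measurable vector $\eta$, put $Y(s)=\eta+\int_t^su\,ds'$ and
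\begin{gather*}
F(t,\eta,u)=\int_t^Tf(s,Y(s),u(s))ds+g(Y(T)),\\
\bar J(t,\eta)=\esssup_{u\in U(t)}\E_tF(t,\eta,u).
\end{gather*}
The constraint $Y(T)\in\G$ is enforced by $g$. The natural domain is
\[
\OO=\{(t,y):\ t\in[0,T],\ y\in\OO_t\},\qquad \OO_t=\Int\G-(T-t)K.
\]
It is convex and relatively open in $[0,T]\times\R^n$. Let $\NN_t(y)$ be the cone of outward normals to the closure $\bar\OO_t$ at $y$. We fix $v_0\in K$ and a ball $B(\gamma_0,\delta_0)\subset\Int\G$, and we set $z(t)=\gamma_0-(T-t)v_0$.

\subsubsection*{Applications in finance}
Let $X$ be a progressively measurable payoff process in $\R^n$, and let $g=0$ on $\G$. Condition (\ref{growth}) holds in the following two cases.
\begin{itemize}
\item[(A)] $K=[0,L]^n$, $f=v^\top X(t)$, and $\E\int_0^T|X|dt<\infty$.
\item[(B)] $K=\R^n$, $f=v^\top X(t)-v^\top Gv$ with a symmetric positive definite matrix $G$, and $\E\int_0^T|X|^2dt<\infty$.
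\end{itemize}
They describe swing options on $n$ commodities with limited or penalized exercise rates. These are the two cases of Dokuchaev (2017), with the filtration replaced by its usual augmentation. In that paper, $X$ is also non-negative and RCLL with $\E\sup_t|X(t)|^2<\infty$, and $\G$ is a shifted cone. Our setting allows, in addition, minimal volume requirements, coupled rate limits, random terminal penalties, and running inventory costs.

\subsection*{Existence of optimal $u$ and properties of $J$}
\begin{lemma}\label{lemE}
Let $\eta$ be bounded and $\E\bar J(t,\eta)>-\infty$. Then there is $u\in U(t)$ with $\E_tF(t,\eta,u)=\bar J(t,\eta)$. It satisfies $c\,\E\int_t^T|u|^rds\le\E M(T)-\E\bar J(t,\eta)$.
\end{lemma}

\begin{lemma}\label{lemJ}
There is a progressively measurable field $J$ such that $J(t,\eta)=\bar J(t,\eta)$ a.s.\ for every $t$ and every $\F_t$-measurable $\eta$, and the following holds a.s.
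\begin{itemize}
\item[(i)] For all $t$, the function $J(t,\cdot)$ is concave, upper semicontinuous, bounded above by $M(t)$, finite on $\OO_t$, and equal to $-\infty$ outside $\bar\OO_t$.
\item[(ii)] On each compact $Q\subset\OO$, both $|J(t,y)|$ and the Lipschitz constant of $J(t,\cdot)$ are at most $C_QM(t)$.
\item[(iii)] On $\OO$, the field $J$ is RCLL in $t$.
\end{itemize}
\end{lemma}

\section{The main result}
We write $D$ for the gradient in $y$. Consider the BSPDE
\begin{equation}\label{BSPDE}
\begin{aligned}
V(t,y)&=\E_t\Bigl[V(\theta,y)+\int_t^\theta H(s,y,DV(s,y))ds\Bigr],\\
V(T,\cdot)&=g\quad\hbox{on }\Int\G.
\end{aligned}
\end{equation}

\begin{definition}\label{def1}
Let $V$ be a real progressively measurable field on $\OO$ that is a.s.\ RCLL in $t$. Assume that, for each compact $Q\subset\OO$, some martingale $N(t)$ a.s.\ bounds $|V(t,y)|$ and the Lipschitz constant of $V(t,\cdot)$ on $Q$, and that $\E\int_Q|H(t,y,DV)|dy\,dt<\infty$. We call $V$ a solution if (\ref{BSPDE}) holds a.s.\ for all $t\le\theta$ and a.e.\ $y\in\OO_t\cap\OO_\theta$. Subsolutions and supersolutions are defined with $\le$ and $\ge$, respectively, in both lines of (\ref{BSPDE}).
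\end{definition}

For $y\in\OO_t$, let $\p V(t,y)$ be the generalized gradient of Clarke (1983), that is, the convex hull of the limits of $DV(t,y_k)$ as $y_k\to y$. For a boundary point $y$ of $\OO_t$, let $\p V(t,y)$ be the closed convex hull of the vectors
\[
\lim_kp_k-\nu,\quad\hbox{where}\quad p_k\in\p V(t,y_k),\quad \OO_t\ni y_k\to y,\quad \nu\in\NN_t(y).
\]
This set may be empty. For $V=J$, both definitions give the superdifferential of the concave function $J(t,\cdot)$ (Rockafellar (1970), Theorems 24.4 and 25.6).

\begin{definition}\label{def2}
A solution or subsolution $V$ is regular if the following holds.
\begin{itemize}
\item[(R1)] For some martingale $N$, a.s., $V(t,y)\le N(t)$ on $\OO$, and $(y-z(t))^\top DV(t,y)\le N(t)(1+|y|)$ wherever the gradient exists.
\item[(R2)] For every compact $S\subset\R^n\setminus\G$, we have $\sup_{y\in S\cap\OO_t}V(t,y)\to-\infty$ in probability as $t\uparrow T$. Here $\sup\emptyset=-\infty$.
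\item[(R3)] For a.e.\ $t$, a.s., the function $H(t,y,\cdot)$ is affine on $\p V(t,y)$ for all $y\in\bar\OO_t$.
\end{itemize}
\end{definition}

\begin{theorem}\label{ThM}
Under the assumptions of Section 2, the following holds.
\begin{itemize}
\item[(i)] The value function $J$ is a regular solution of (\ref{BSPDE}).
\item[(ii)] If $V_1$ is a regular subsolution and $V_2$ is any supersolution, then $V_1\le J\le V_2$ on $\OO$ a.s.
\end{itemize}
In particular, $J$ is the unique regular solution.
\end{theorem}

The fields $V_1$ and $V_2$ need not be concave. For a concave field, the second inequality in (R1) follows from the first one with a larger $N$, since $(y-z)^\top DV(t,y)\le V(t,y)-V(t,z)$. Condition (R2) is void for bounded $K$. Thus, for bounded $K$, a concave solution that is bounded above by a martingale equals $J$ if and only if it satisfies (R3).

The next theorem removes the exceptional set of points $y$. It also gives the equation along moving points.

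\begin{theorem}\label{ThP}
Let $t<\theta\le T$ and $Y(s)=y+\int_t^su\,ds'$, where $u$ is progressively measurable with values in $\R^n$ and $\int_t^\theta|u|ds$ is bounded. Assume that
\begin{itemize}
\item[(a)] the graph of $Y$ on $[t,\theta]$ lies in a non-random compact set $Q\subset\{(s,x):x\in\bar\OO_s\}$;
\item[(b)] for some $\delta>0$ and some martingale $N$, a.s., $J(s,\cdot)$ is $N(s)$-Lipschitz on $\OO_s\cap B(Y(s),\delta)$ for all $s\in[t,\theta]$.
\end{itemize}
Then, for a.e.\ $(s,\omega)$, the number $\HH(s)=H(s,Y(s),p)-u(s)^\top p$ is the same for all $p\in\p J(s,Y(s))$. The process $\HH$ is integrable, and
\begin{equation}\label{path}
J(t,y)=\E_t\Bigl[J(\theta,Y(\theta))+\int_t^\theta\HH(s)ds\Bigr].
\end{equation}
Condition (b) is automatic if $Q\subset\OO$. In particular, $J$ satisfies (\ref{BSPDE}) at every $y\in\OO_t\cap\OO_\theta$, with any supergradient in place of $DJ$.
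\end{theorem}

\begin{corollary}\label{cor}
(i) In case (A), let $\G=\{y:a_j^\top y\le b_j,\ j=1,\dots,m\}$, where the vectors $a_j\neq0$ have non-negative components, and let $\E\sup_t|X(t)|<\infty$. Then, for every $y\in\G$, including boundary points, and for any choice of $p(s)\in\p J(s,y)$,
\[
J(t,y)=L\,\E_t\int_t^T\sum_{i=1}^n(X_i(s)+p_i(s))_+ds.
\]
(ii) In case (B), we have $H=\frac14(X+p)^\top G^{-1}(X+p)$, and $J(t,\cdot)\in C^1(\R^n)$ a.s.\ for a.e.\ $t$. The field $J$ is the only solution with this property that satisfies (R1) and (R2).
\end{corollary}

Theorem 3.1 of Dokuchaev (2017) states the equation with the vector $D^+J$ of right partial derivatives, and with the condition $J=0$ on $\p\G$. The following deterministic examples belong to the setting of that paper. They explain why we changed the formulation.

\begin{example}\label{ex1}\rm
In case (A), let $L=1$, $X\equiv(1,\dots,1)^\top$, and $\G=\{y:\sum_iy_i\le1\}$. For $k\ge1$, let
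\[
V_k(t,y)=\min\Bigl(n(T-t),\ k\Bigl(1-\sum_iy_i\Bigr)\Bigr).
\]
At interior points, $H(D^+V_k)=n$ if the first term is strictly smaller, and $H(D^+V_k)=0$ otherwise. Hence each $V_k$ is a concave Lipschitz function that vanishes on $\p\G$ and satisfies the equation with $D^+$ at every interior point. At the kink, $\p V_k$ is the segment from $0$ to $-kX$, and $H$ is affine on it only for $k=1$. Thus (R3) cannot be omitted from Theorem \ref{ThM}.
\end{example}

\begin{example}\label{ex2}\rm
In case (A), let $n=3$, $L=T=1$, $X\equiv(2,2,1)^\top$, and $\G=\{y_1+y_3\le1,\ y_2+y_3\le1\}$. Put $\tau=1-t$ and $c_i=1-y_i-y_3$. It is optimal to give priority to the first two commodities, so
\[
J(t,y)=2(\tau\wedge c_1)+2(\tau\wedge c_2)+\tau\wedge\bigl((c_1\wedge c_2)-\tau\bigr)_+.
\]
At the boundary point $y=(1,0,0)^\top$, we get $J(0,y)=2\ne0$. Now let $y=0$. For $\tau<1/2$, we have $DJ=0$ and $H=5$. For $1/2<\tau<1$, the set $\p J$ is the segment between $(-1,0,-1)^\top$ and $(0,-1,-1)^\top$, and $H=3$ on it. This agrees with $J(0,0)=4$. However, $D^+J=(-1,-1,-1)^\top$ for these $\tau$, and $H(D^+J)=2$. The equation with $D^+$ would give $J(0,0)=7/2$.
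\end{example}

\section{On numerical implementation}\label{secN}
Simulation of a control gives a lower bound for $J$. Theorem \ref{ThP} identifies the error of this bound.

\begin{corollary}\label{loss}
Let $u\in U(t)$ satisfy the assumptions of Theorem \ref{ThP} with $\theta=T$, and let $F(t,y,u)$ be integrable. Then, for any choice of $p(s)\in\p J(s,Y(s))$,
\[
J(t,y)-\E_tF(t,y,u)=\E_t\int_t^T\bigl[H(s,Y,p)-f(s,Y,u)-u^\top p\bigr]ds.
\]
Hence $u$ is optimal if and only if it attains the maximum in $H(s,Y(s),p(s))$ a.e. In the setting of Corollary \ref{cor}(i), this applies to all $u\in U(t)$ with $Y(T)\in\G$.
\end{corollary}

For $n=1$ in case (A), the optimality criterion is due to Bender and Dokuchaev (2016).

Upper bounds can be obtained from fields that are affine in $y$. Let $q$ be a bounded progressively measurable process on $[t,T]$, and let $\zeta$ be a bounded $\F_T$-measurable vector, both with values in $\R^n$. Put
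\begin{gather*}
P(s)=\E_s\Bigl(\zeta+\int_s^Tq\,ds'\Bigr),\qquad \ell_*=\sup_{x}\bigl(g(x)-\zeta^\top x\bigr),\\
\ell(s)=\sup_x\bigl(H(s,x,P(s))-q(s)^\top x\bigr).
\end{gather*}
If $\ell$ and $\ell_*$ are integrable, we call $\phi(s,y)=P(s)^\top y+\E_s(\ell_*+\int_s^T\ell\,ds')$ a dual field. The next statement is an instance of conjugate duality; compare Bismut (1973). We prove it because it is needed for Theorem \ref{ThM}.

\begin{proposition}\label{dual}
Let $(t,y)\in\OO$ and $t<T$. Then $J(t,y)\le\phi(t,y)$ a.s.\ for each dual field $\phi$, and $\E J(t,y)=\inf_\phi\E\phi(t,y)$.
\end{proposition}

\section{The proofs}
We use the following standard facts.
\begin{itemize}
\item[(F1)] An upper semicontinuous concave function is, at each point of the closure of its domain, the limit of its values along any segment from an interior point (Rockafellar (1970), Theorem 7.5).
\item[(F2)] Let finite concave functions $\varphi_k$ converge pointwise to a finite function $\varphi$ on an open convex set containing $y$. If $y_k\to y$ and $p_k\in\p\varphi_k(y_k)$, then $\dist(p_k,\p\varphi(y))\to0$ (ibid., Theorem 24.5).
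\item[(F3)] The mean of a probability measure on $\R^n$ with a finite first moment lies in the relative interior of the convex hull of its support.
\item[(F4)] A measurable map from an interval to a separable metric space is approximately continuous at a.e.\ point $t$. This means that the preimage of each neighbourhood of its value at $t$ has density one at $t$.
\end{itemize}
We also use the measurable projection and selection theorems for the complete $\sigma$-algebras $\F_t$. Below, $L^r$ denotes the space of progressively measurable processes with $\E\int_t^T|u|^rds<\infty$.

\subsection{Some preliminary results}
{\em Proof of Lemma \ref{lemE}.} For $u\in L^r$, $\alpha\in L^1$, and an integrable $\F_T$-measurable vector $\beta$, put
\begin{gather*}
I(u,\alpha,\beta)=\E\Bigl[\int_t^Tf\Bigl(s,\alpha(s)+\int_t^su\,ds',u(s)\Bigr)ds+g\Bigl(\beta+\int_t^Tu\,ds\Bigr)\Bigr],\\
\Phi(\alpha,\beta)=\sup_{u\in L^r}I(u,\alpha,\beta).
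\end{gather*}
The functional $I$ is concave, and it is upper semicontinuous by Fatou's lemma. Hence it is weakly upper semicontinuous. Also $I\le\E M(T)-c\,\E\int_t^T|u|^rds$. By weak compactness of balls in $L^r$, the supremum is attained when it is finite, and $\Phi$ is concave and upper semicontinuous.

The set $U(t)$ is stable under pasting along countable $\F_t$-measurable partitions. Thus, for each $\e>0$, some $u\in U(t)$ satisfies $\E_tF(t,\eta,u)\ge\bar J(t,\eta)-\e$. By (\ref{growth}), $u\in L^r$. Therefore $\Phi(\eta,\eta)=\E\bar J(t,\eta)$, and a maximizer of $I(\cdot,\eta,\eta)$ has the required properties. $\Box$

\medskip
We call a control $u\in U(t)\cap L^r$ {\em interior} if $\int_t^T|u|ds$ is bounded and the graph of $Y$ lies in a non-random compact subset of $\OO$.

\begin{lemma}\label{lemI}
Let $(t,y)\in\OO$, $t<T$, and let $u$ be optimal. There are interior controls $u_k$ such that $F(t,y,u_k)\to F(t,y,u)$ in $L^1(\Omega)$.
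\end{lemma}

{\em Proof.} By (\ref{growth}) and Vitali's theorem, it suffices to approximate $u$ in $L^r$ by interior controls. Write $y=\gamma-(T-t)v$ with $\gamma\in\Int\G$ and $v\in K$. Replacing $u$ by $(1-\beta)u+\beta v$ with small $\beta>0$, we may assume that $Y(T)$ belongs to the closed convex set $\G'=(1-\beta)\G+\beta\gamma\subset\Int\G$.

Put $m(s)=\E_sY(T)$, $m(t-)=\gamma$, and $w(s)=(m(s-)-Y(s))/(T-s)$. By convexity and closedness, a.s., $m(s-)\in\G'$ and $w(s)\in K$ for all $s\in[t,T)$. For $\theta\in(t,T)$, let
\[
\tau=\theta\wedge\inf\Bigl\{s\ge t:\ |m(s)|+\int_t^s|u|ds'>R\Bigr\}.
\]
Use $u$ before $\tau$ and the constant $w(\tau)$ after $\tau$. This control is interior, since $m(s-)$ and $w(s)$ are bounded for $s\le\tau$. By Doob's inequality, $\E\sup_{s\le\theta}|w(s)|^r<\infty$. Hence, as $R\to\infty$, the control converges in $L^r$ to $u\one_{[t,\theta)}+w(\theta)\one_{[\theta,T]}$. Finally, by Jensen's inequality, $(T-\theta)\E|w(\theta)|^r\le\E\int_\theta^T|u|^rds\to0$ as $\theta\uparrow T$. $\Box$

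\medskip
{\em Proof of Lemma \ref{lemJ}.} We adapt the construction of Bender and Dokuchaev (2016). We have $\bar J(t,\eta)\le M(t)$, and $\bar J(t,\eta)=\bar J(t,\eta')$ on $\{\eta=\eta'\}$. Mixing controls shows that $\bar J(t,\cdot)$ is concave, also with $\F_t$-measurable weights. For a compact $Q\subset\OO$, finitely many constant controls suffice to reach $\G$ from all points of $Q$. Hence $|\bar J(t,\eta)|\le C_QM(t)$ on $\{(t,\eta)\in Q\}$. Applying this to a neighbourhood of $Q$ and using concavity, we get $|\bar J(t,\eta)-\bar J(t,\eta')|\le C_QM(t)|\eta-\eta'|$ when both points are in $Q$. So the values at rational $y$ extend to a concave function $J^0(t,\cdot)$ on $\OO_t$, and $J^0(t,\eta)=\bar J(t,\eta)$ on $\{\eta\in\OO_t\}$.

Let $l(s)=\gamma-(T-s)v$, where $(\gamma,v)$ runs over a countable dense subset of $\Int\G\times K$. By Lemma \ref{lemE}, the process $J^0(s,l(s))+\int_0^sf(s',l(s'),v)ds'$ is a supermartingale. It therefore has one-sided limits along rational times a.s. By the Lipschitz bound, a.s., the limit $J(t,\cdot)$ of $J^0(s,\cdot)$ along rational $s\downarrow t$ exists locally uniformly in $\OO_t$ for all $t<T$. Extend $J(t,\cdot)$ to $\R^n$ as the closure of a concave function, and put $J(T,\cdot)=g$. Then (i)--(iii) hold.

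The supermartingale property gives $J(t,\cdot)\le J^0(t,\cdot)$ on $\OO_t$ a.s. Conversely, for an interior control and rational $s\downarrow t$,
\[
\E_tF(t,y,u)\le\E_t\Bigl[\int_t^sf(s',Y,u)ds'+J^0(s,Y(s))\Bigr]\to J(t,y)\quad\hbox{in }L^1(\Omega).
\]
By Lemma \ref{lemI}, $J(t,\cdot)=J^0(t,\cdot)$ on $\OO_t$ a.s.

Outside $\bar\OO_t$, both $J$ and $\bar J$ equal $-\infty$. By locality, it remains to treat bounded $\eta\in\bar\OO_t$. Put $\eta_\beta=(1-\beta)\eta+\beta z(t)$. By (F1), $\bar J(t,\eta_\beta)=J(t,\eta_\beta)\to J(t,\eta)$ as $\beta\downarrow0$, so concavity gives $\bar J(t,\eta)\le J(t,\eta)$. For the opposite inequality, we may assume by locality that $J(t,\eta)$ is bounded below. Then the convergence is dominated, and
$\E J(t,\eta)=\lim\Phi(\eta_\beta,\eta_\beta)\le\Phi(\eta,\eta)\le\E\bar J(t,\eta)$. $\Box$

\medskip
{\em Proof of Proposition \ref{dual}.} Let $u$ be optimal. We have $f(s,Y,u)\le\ell+q^\top Y-P^\top u$ and $g(Y(T))\le\ell_*+\zeta^\top Y(T)$. Integration and Fubini's theorem give $J(t,y)\le\phi(t,y)$. By the Fenchel--Moreau theorem applied to $\Phi$,
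\[
\E J(t,y)=\inf_{q,\zeta}\Bigl\{\E P(t)^\top y+\sup_{u,\alpha,\beta}\Bigl[I(u,\alpha,\beta)-\E\int_t^Tq^\top\alpha\,ds-\E\zeta^\top\beta\Bigr]\Bigr\}.
\]
In the variables $x(s)=\alpha(s)+\int_t^su\,ds'$ and $x_*=\beta+\int_t^Tu\,ds$, the expression in square brackets is
\[
\E\int_t^T\bigl(f(s,x,u)+P^\top u-q^\top x\bigr)ds+\E\bigl(g(x_*)-\zeta^\top x_*\bigr).
\]
The variables $u,x,x_*$ range independently over Lebesgue spaces, so the supremum can be taken under the integrals (Rockafellar and Wets (1998), Theorem 14.60). It equals $\E(\ell_*+\int_t^T\ell\,ds)$. The negative parts of $\ell$ and $\ell_*$ are integrable by (\ref{growth}), so this number is finite exactly for dual fields. $\Box$

\medskip
For a partition $\{s_i\}$, put $\hat s=s_{i+1}$ for $s\in[s_i,s_{i+1})$. Let $u$ be progressively measurable, with $\int|u|ds$ bounded. Then, as the mesh tends to zero,
\begin{equation}\label{UI}
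N(\hat s)|u(s)|\to N(s)|u(s)|\quad\hbox{in }L^1(ds\times\P).
\end{equation}
This follows from Scheff\'e's lemma, since the convergence holds pointwise and both sides have the integral $\E[N(T)\int|u|ds]$.

\begin{lemma}\label{chain}
Let $W$ and $a$ be progressively measurable fields on a relatively open set ${\cal G}\subset[t,\theta]\times\R^n$. Let $W$ be $C^1$ in $y$, with $W$ and $DW$ right-continuous in $s$ and bounded by a martingale. Let $a$ be continuous in $y$ and bounded by an integrable process. Assume that $W(s,y)+\int^sa(s',y)ds'$ is a submartingale on every time interval on which $(s,y)\in{\cal G}$.

Let $Y(s)=\eta+\int_t^su\,ds'$, where $\eta$ is $\F_t$-measurable and $u$ is progressively measurable with $\int_t^\theta|u|ds$ bounded. Let the graph of $Y$ lie in a non-random compact subset of ${\cal G}$. Then
\[
W(s,Y(s))+\int_t^s(a-u^\top DW)(s',Y(s'))ds'
\]
is a right-continuous submartingale. The same holds for supermartingales and martingales.
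\end{lemma}

{\em Proof.} For a fine partition, the increment of $W(s,Y(s))$ over $[s_i,s_{i+1}]$ equals
\[
\bigl[W(s_{i+1},Y(s_i))-W(s_i,Y(s_i))\bigr]+\int_{s_i}^{s_{i+1}}u(s)^\top DW(s_{i+1},Y(s))ds.
\]
Approximating $Y(s_i)$ by simple random vectors, we see that the conditional expectation of the bracket given $\F_{s_i}$ is at least $-\E_{s_i}\int_{s_i}^{s_{i+1}}a(s,Y(s_i))ds$. Sum over $i$ and pass to the limit, using right-continuity and (\ref{UI}). $\Box$

\medskip
Let $\rho_\e(x)=\e^{-n}\rho(x/\e)$, where $\rho$ is a smooth even probability density supported in $B(0,1)$. For a subsolution or supersolution $V$, put
\[
V_\e=V*\rho_\e,\qquad H_\e=H(s,\cdot,DV(s,\cdot))*\rho_\e,
\]
with convolution in $y$. By Fubini's theorem, Lemma \ref{chain} applies to the pair $(V_\e,H_\e)$ near every compact set of points $(s,y)$ with $B(y,\e)\subset\OO_s$.

Two elementary identities will be used at the boundary. First, for $s<T$,
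\begin{equation}\label{normal}
\nu^\top y=\sigma_\G(\nu)+(T-s)\sigma_K(-\nu),\qquad \nu\in\NN_s(y),
\end{equation}
because the right-hand side is the support function of $\OO_s$. Second, if $H(s,y,\cdot)$ is affine on a half-line $\{p-\lambda\nu:\lambda\ge0\}$, then
\begin{equation}\label{ray}
H(s,y,p-\nu)=H(s,y,p)+\sigma_K(-\nu).
\end{equation}
Indeed, $\le$ holds by the definition of $H$. For $v\in K$, the bound $H(s,y,p-\lambda\nu)\ge f(s,y,v)+v^\top p-\lambda v^\top\nu$ with $\lambda\to\infty$ shows that the slope is at least $-v^\top\nu$.

\subsection{The value function is a solution}
\begin{proposition}\label{propS}
The field $J$ is a solution, and it satisfies (R1) and (R2).
\end{proposition}

{\em Proof.} Fix $t<\theta$. By Fubini's theorem, for a.e.\ $y\in\OO_t\cap\OO_\theta$, the gradient $DJ(s,y)$ exists for a.e.\ $(s,\omega)\in[t,\theta]\times\Omega$. Fix such $y$, and take partitions $\{s_i\}$ of $[t,\theta]$ with mesh tending to zero.

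{\em Lower bound.} Let $w\in U(t)$ be bounded, and let $Y_i(s)=y+\int_{s_i}^sw\,ds'$. For fine partitions, the points $(s,Y_i(s))$, $s\in[s_i,s_{i+1}]$, lie in a fixed compact subset of $\OO$. Select $p_i\in\p J(s_{i+1},Y_i(s_{i+1}))$ measurably. Using $w$ until $s_{i+1}$ and an optimal control afterwards, we obtain by concavity
\[
J(s_i,y)\ge\E_{s_i}\Bigl[J(s_{i+1},y)+\int_{s_i}^{s_{i+1}}\bigl(f(s,Y_i,w)+w^\top p_i\bigr)ds\Bigr].
\]
Sum over $i$. By (F2), Lemma \ref{lemJ}, and (\ref{UI}), the integrand converges in $L^1$ to $f(s,y,w)+w^\top DJ(s,y)$. Let $w(s)$ maximize this expression among the first $k$ points of a dense sequence in $K$. Monotone convergence as $k\to\infty$ gives
\begin{equation}\label{lower}
J(t,y)\ge\E_t\Bigl[J(\theta,y)+\int_t^\theta H(s,y,DJ(s,y))ds\Bigr].
\end{equation}
Together with (\ref{H1}) and Lemma \ref{lemJ}(ii), this bounds $\E\int_t^\theta|H(s,y,DJ)|ds$ locally uniformly in $y$. So the integrability condition of Definition \ref{def1} holds.

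{\em Upper bound.} Now let $u_i$ be optimal from $(s_i,y)$, and let $Y_i$ be its trajectory. Let $Z_i(s)$ be the RCLL version of $\E_sF(s,Y_i(s),u_i)$. We claim that, a.s., $Z_i(s)\le J(s,Y_i(s))$ for all $s\in[s_i,T]$. This is clear at rational times and at $T$. At rational times, concavity then gives
\[
(1-\beta)Z_i(s)+\beta J(s,z(s))\le J\bigl(s,(1-\beta)Y_i(s)+\beta z(s)\bigr),\qquad \beta\in(0,1).
\]
Both sides are right-continuous, since the last argument lies in $\OO_s$. So this inequality holds for all $s$, and (F1) proves the claim.

Let $\tau=\theta\wedge\inf\{s\ge t:M(s)>R\}$ and $\tau_i=s_{i+1}\wedge\tau$. Select $p_i\in\p J(\tau_i,y)$ measurably. On $\{\tau>s_i\}$, optional stopping, the claim, and concavity give
\[
J(s_i,y)\le\E_{s_i}\Bigl[J(\tau_i,y)+\int_{s_i}^{\tau_i}\bigl(f(s,Y_i,u_i)+u_i^\top p_i\bigr)ds\Bigr].
\]
For $s<\tau_i$, we have $\E_s|p_i|\le CM(s)\le CR$. So the last term is integrable, and $p_i$ can be replaced by $\E_sp_i$. Therefore
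\[
\E J(t,y)\le\E J(\tau,y)+\E\int_t^\tau H(s,Y_i(s),\E_sp_i)ds,
\]
where $i$ is determined by $s\in[s_i,s_{i+1})$. The controls $u_i$ are bounded in $L^r$ by Lemma \ref{lemE}, so $\E|Y_i(s)-y|\to0$. By (F2) and uniform integrability, $\E_sp_i\to DJ(s,y)$ in $L^1$ on $\{s<\tau\}$, for a.e.\ $s$. The integrand is at most $h(s)+C_R$. By Fatou's lemma,
\[
\E J(t,y)\le\E J(\tau,y)+\E\int_t^\tau H(s,y,DJ(s,y))ds.
\]
Letting $R\to\infty$, we see that (\ref{lower}) is an equality.

Condition (R1) follows from $J\le M$ and concavity. By (\ref{growth}) and H\"older's inequality, $J(t,y)\le M(t)-c\,(T-t)^{1-r}\dist(y,\G)^r$, which gives (R2). $\Box$

\subsection{Affinity of the Hamiltonian}
The next lemma says that, just after the initial time, an optimal control almost maximizes the Hamiltonian for each supergradient. The initial point may lie on the boundary.

\begin{lemma}\label{key}
Let $t<T$ and $A\in\F_t$. Let $\eta$ and $p$ be bounded $\F_t$-measurable vectors such that $J(t,\eta)$ is integrable and $p\in\p J(t,\eta)$ on $A$. Let $u$ be optimal from $(t,\eta)$. For $w\in K$ and $\kappa>0$, put
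\begin{gather*}
e(s)=f(s,Y(s),w)-f(s,Y(s),u(s))+p^\top(w-u(s)),\\
{\cal E}=\{(s,\omega):\ e(s)\ge\kappa(1+|u(s)|)\}.
\end{gather*}
Then $\Delta^{-1}\E\bigl[\one_A\int_t^{t+\Delta}\one_{\cal E}\,ds\bigr]\to0$ as $\Delta\downarrow0$.
\end{lemma}

{\em Proof.} Put $T'=T-t$. Suppose that these expectations stay away from zero along a sequence $\Delta_j\downarrow0$, where $\Delta_j\le T'/2$.

{\em Step 1: averaging over time scales.} Let $\lambda_j=\one_{\cal E}\one_{[t,t+\Delta_j]}/(\Delta_j(1+|u|))$. The random vectors
\[
\Bigl(\int_t^T\lambda_jds,\ \int_t^T\lambda_ju\,ds,\ \int_t^T\lambda_j(1+|u|)ds\Bigr)
\]
are uniformly bounded. By weak compactness in $L^2(\Omega)$ and Mazur's lemma, we can replace each $\lambda_j$ by a finite convex combination of $\lambda_j,\lambda_{j+1},\dots$ so that these vectors converge a.s.\ to some $(a,b,m)$. The new $\lambda_j$ is bounded and non-negative, it vanishes outside ${\cal E}$ and after $t+\Delta_j$, and $\int\lambda_j(1+|u|)ds\le1$. We have $\E\one_Am>0$. Since the filtration is right-continuous, $(a,b,m)$ is $\F_t$-measurable.

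{\em Step 2: feasible directions.} Let $\bar u=\E_t\int_t^Tu\,ds/T'\in K$ and $\gamma=\eta+T'\bar u=\E_tY(T)\in\G$. For $v\in K$, consider the linear subspace
\[
{\cal S}(v)=\{x:\ v\pm\e x\in K\hbox{ for some }\e>0\}.
\]
Its graph is $\sigma$-compact. Apply (F3) to a regular version of the random probability measure $\E_t\int_t^T\one_{\{u(s)\in\,\cdot\,\}}ds/T'$. We obtain $u(s)-\bar u\in{\cal S}(\bar u)$ a.e., and hence $b-a\bar u\in{\cal S}(\bar u)$.

For each $v\in K$, there is $\delta>0$ with $v+({\cal S}(v)\cap B(0,\delta))\subset K$. For a given $\delta$, the set of $v\in K$ where this fails is a projection of a $\sigma$-compact set, so it is Borel. Thus we can shrink $A$ within $\F_t$, keeping $\E\one_Am>0$, so that $\bar u$ is bounded on $A$ and, for a constant $\delta>0$,
\begin{equation}\label{face}
\bar u+\bigl({\cal S}(\bar u)\cap B(0,\delta)\bigr)\subset K\quad\hbox{on }A.
\end{equation}
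The rest of the construction takes place on $A$.

{\em Step 3: a competing control.} Fix $\beta\in(0,1)$ and $j$. Let $\tau$ be the first time $s$ at which
\[
s=t+\Delta_j,\quad\hbox{or}\quad\int_t^s|u-\bar u|ds'=\frac{\delta T'}8,\quad\hbox{or}\quad\int_t^s\lambda_jds'=a+\beta.
\]
Almost surely, $\tau=t+\Delta_j$ for all large $j$. Define the $\F_t$-measurable vector $x_0=aw-b+\beta(w-\bar u)$ and the mismatch
\[
x=x_0-\int_t^\tau\lambda_j(w-u)ds=\alpha(w-\bar u)+x',
\]
where
\[
\alpha=a+\beta-\int_t^\tau\lambda_jds\ge0,\qquad x'=a\bar u-b+\int_t^\tau\lambda_j(u-\bar u)ds\in{\cal S}(\bar u).
\]
As $j\to\infty$, we have $\alpha\to\beta$ and $x'\to0$, a.s.\ and boundedly. Put
\[
\mu=\frac8{T'}\Bigl(\alpha+\frac{|x'|}\delta\Bigr),\qquad
\tilde v=\bar u+\frac1{T-\tau}\Bigl(\frac x\mu-\int_t^\tau(u-\bar u)ds\Bigr),
\]
with the convention $0/0=0$. Since $T-\tau\ge T'/2$, we have $\tilde v=\bar u+\alpha'(w-\bar u)+x''$, where $0\le\alpha'\le1/4$, $x''\in{\cal S}(\bar u)$, and $|x''|\le\delta/2$. So $\tilde v$ is the midpoint of $\bar u+2\alpha'(w-\bar u)$ and $\bar u+2x''$. By (\ref{face}), $\tilde v\in K$. On $[\tau,T]$, the constant control $\tilde v$ leads from $Y(\tau)-x/\mu$ to $\gamma$. This control and its trajectory are bounded uniformly in $j$ and $\beta$.

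Take a constant $\e\in(0,1)$ with $\e\lambda_j\le1$ and $\e\mu\le1$. Start from $\eta-\e x_0$ and use the $K$-valued control
\[
u'=u+\e\lambda_j(w-u)\ \hbox{ on }[t,\tau),\qquad u'=(1-\e\mu)u+\e\mu\tilde v\ \hbox{ on }[\tau,T].
\]
Its state at time $\tau$ is $Y(\tau)-\e x$, and its terminal state is $(1-\e\mu)Y(T)+\e\mu\gamma\in\G$.

{\em Step 4: comparison of rewards.} In this step, constants do not depend on $j$, $\beta$, $\e$. By concavity and (\ref{growth}), the reward of $u'$ after $\tau$, including the terminal reward, is at least that of $u$ minus $C\e\mu M(T)$.

Before $\tau$, the new state is $Y+\e\tilde x$, with $Y$ and $\tilde x$ bounded by $C$. For $v\in K$,
\begin{align*}
f(s,Y+\e\tilde x,v)&\ge(1-\e)f(s,Y,v)+\e f(s,Y+\tilde x,v)\\
&\ge f(s,Y,v)-C\e(h+|v|^r).
\end{align*}
Using this for $v=u$ and $v=w$, together with concavity in $v$, we get
\begin{align*}
\frac{F(t,\eta-\e x_0,u')-F(t,\eta,u)}\e\ge{}&\int_t^\tau\lambda_j\bigl(e-p^\top(w-u)\bigr)ds\\
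&-C\int_t^\tau(h+|u|^r)ds-C\mu M(T).
\end{align*}
On the other hand, $\E_tF(t,\eta-\e x_0,u')\le J(t,\eta-\e x_0)\le J(t,\eta)-\e p^\top x_0$ on $A$. Since $u$ is optimal and $\lambda_j$ vanishes outside ${\cal E}$, it follows that
\[
\kappa\,\E\one_A\int_t^\tau\lambda_j(1+|u|)ds\le\E\one_A\Bigl[-p^\top x+C\int_t^{t+\Delta_j}(h+|u|^r)ds+C\mu M(T)\Bigr].
\]
As $j\to\infty$, dominated convergence gives $\kappa\,\E\one_Am\le C\beta\,\E M(T)$. Since $\beta$ is arbitrary, this contradicts $\E\one_Am>0$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThM}(i).} By Proposition \ref{propS}, only (R3) remains. Apply (F4) to $s\mapsto(h(s),f(s,\cdot,\cdot),H(s,\cdot,\cdot))$, with the topology of locally uniform convergence on $\R^n\times K$ and $\R^{2n}$. By Fubini's theorem, a.e.\ $t<T$ is a.s.\ a point of approximate continuity. Fix such $t$, and suppose that the affinity fails at $t$ with positive probability.

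A continuous convex function that is not affine on a convex set satisfies a strict midpoint inequality there. By measurable selection, there are a set $A\in\F_t$ with $\P(A)>0$ and $\F_t$-measurable vectors $\eta,p_0,p_1$ such that, on $A$, we have $p_0,p_1\in\p J(t,\eta)$ and
\[
\tfrac12H(t,\eta,p_0)+\tfrac12H(t,\eta,p_1)>H(t,\eta,\bar p),\qquad \bar p=\tfrac12(p_0+p_1).
\]
Shrink $A$ so that $\eta$, $p_0$, $p_1$, $J(t,\eta)$, and $h(t)$ are bounded on it. Using a countable dense subset of $K$ and shrinking $A$ again, we find non-random $w_0,w_1\in K$ and $\kappa_0>0$ such that $\Theta(t,\eta)>2\kappa_0$ on $A$, where
\[
\Theta(s,y)=\frac12\sum_{i=0,1}\bigl(f(s,y,w_i)+w_i^\top p_i\bigr)-H(s,y,\bar p).
\]
Outside $A$, put $\eta=z(t)$ and $p_0=p_1=0$.

Let $u$ be optimal from $(t,\eta)$. Let $e_i$ be the process of Lemma \ref{key} for $(p_i,w_i)$, and let $\bar e=(e_0+e_1)/2$. Then $\bar e(s)\ge\Theta(s,Y(s))$. Almost surely on $A$, the inequalities $\Theta(s,Y(s))\ge\kappa_0$ and $h(s)+|Y(s)|\le C$ hold on a set of times with right density one at $t$. On this set, $\bar e\ge\kappa_0$, and $\bar e\ge|u|-C$ by (\ref{growth}). Hence $\max(e_0,e_1)\ge\kappa(1+|u|)$ there, with a constant $\kappa>0$. This contradicts Lemma \ref{key}, applied to both pairs $(p_i,w_i)$. $\Box$

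\subsection{Comparison}
{\em Proof of Theorem \ref{ThM}(ii).} By right-continuity in $t$ and continuity in $y$, it suffices to prove the inequalities a.s.\ at a fixed point $(t,y_0)\in\OO$ with $t<T$.

Let $V$ be a supersolution, and let $u$ be an interior control from $(t,y_0)$. By the definition of $H$, we have $H_\e-u(s)^\top DV_\e\ge f(s,\cdot,u(s))*\rho_\e$. Applying Lemma \ref{chain} and letting $\e\to0$, we get $V(t,y_0)\ge\E_tF(t,y_0,u)$. By Lemma \ref{lemI}, $V(t,y_0)\ge J(t,y_0)$.

Now let $V$ be a regular subsolution. We show that $V(t,y_0)\le\phi(t,y_0)$ a.s.\ for every dual field $\phi$. This suffices, since Proposition \ref{dual} then gives
\[
\E(V-J)_+(t,y_0)\le\inf_\phi\E(\phi-J)(t,y_0)=0.
\]

{\em Step 1: a coercive smooth supersolution.} Let $B_0$ be a constant bound for $|P|$. Take a smooth function $\vartheta$ that vanishes on $(-\infty,1]$ and satisfies $0\le\vartheta'\le1$ and $\vartheta(x)\ge x-2$. Put
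\begin{gather*}
b(s)=(B_0+1)e^{C_0(T-s)},\qquad B_1=B_0+b(0),\\
\Lambda(s)=b(0)|y_0|+C_0b(0)\int_t^s\bigl(h+B_1^{1/(r-1)}\bigr)ds',\\
\psi(s,y)=\vartheta\bigl(b(s)|y|-\Lambda(s)\bigr),\qquad\Psi=\phi+\psi,\qquad a=\ell+q^\top y-\p_s\psi.
\end{gather*}
Then $\Psi(s,y)+\int_t^sa(s',y)ds'$ is a martingale, $|D\Psi|\le B_1$, $\Psi(T,\cdot)\ge g$, and $\Psi(t,y_0)=\phi(t,y_0)$. Since $-\p_s\psi\ge C_0(h+|y|+B_1^{1/(r-1)})|D\psi|$, inequality (\ref{H2}) gives
\begin{equation}\label{super}
a(s,y)\ge H(s,y,D\Psi(s,y)).
\end{equation}
Let $W=V-\Psi$. Enlarging the martingale $N$ from (R1), we have, for $s\ge t$,
\begin{equation}\label{coerc}
\Psi(s,y)\ge-N(s),\qquad W(s,y)\le N(s)-|y|,\qquad W(s,z(s))\ge-N(s).
\end{equation}
Put $m(s)=\sup_{\OO_s}W(s,\cdot)$. Fix $A\in\F_t$ and write $\E^A=\E[\one_A\,\cdot\,]$. We have to show that $\E^Am(t)\le0$.

{\em Step 2: maxima over compact families of lines.} Take compact convex sets $\G_k\uparrow\Int\G$ containing $B(\gamma_0,\delta_0)$, and let $K_k=K\cap B(v_0,k)$. Put
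\[
Q^k_s=\G_k-(T-s)K_k,\qquad m_k(s)=\max_{Q_s^k}W(s,\cdot).
\]
Then $|m_k|\le N$ and $m_k\uparrow m$.

Fix $\theta\in(t,T)$. For small $\e$, let $W_\e=V_\e-\Psi$. Divide $[t,\theta]$ into $j$ equal parts by points $s_i$. Select an $\F_{s_i}$-measurable pair $(\gamma_i,v_i)\in\G_k\times K_k$ that maximizes $W_\e(s_i,\gamma-(T-s_i)v)$. Put
\[
d_{k,\e,j}(s)=\bigl(H_\e-a-v_i^\top DW_\e\bigr)\bigl(s,\gamma_i-(T-s)v_i\bigr),\qquad s\in[s_i,s_{i+1}).
\]
Apply Lemma \ref{chain} along each of these lines and sum over $i$. For each stopping time $\tau$ with values in $[t,\theta]$, we obtain
\[
\E^A\max_{Q^k_t}W_\e(t,\cdot)\le\E^A\max_{Q^k_\tau}W_\e(\tau,\cdot)+\E^A\int_t^\tau d_{k,\e,j}\,ds.
\]
Let $d_k=\limsup_{\e\to0}\limsup_{j\to\infty}d_{k,\e,j}$, where $\e$ runs through a sequence. Then
\begin{equation}\label{mk}
\E^Am_k(t)\le\E^Am_k(\tau)+\E\int_t^\tau(d_k)_+ds.
\end{equation}
To see this, let a martingale $N_k$ bound the Lipschitz constant of $V$ near the sets $Q_s^k$. If $N_k$ is bounded on $[t,\tau)$, then $d_{k,\e,j}\le Ch$ there by (\ref{H1}) and (\ref{super}), and Fatou's lemma gives (\ref{mk}). The general case follows by stopping $N_k$, since $|m_k|\le N$.

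We claim that, for a.e.\ $(s,\omega)$, there are a maximizer $y_k$ of $W(s,\cdot)$ on $Q^k_s$ and an outward normal $\nu_k$ to $Q^k_s$ at $y_k$, possibly zero, such that
\begin{equation}\label{dk}
\begin{gathered}
p_k:=D\Psi(s,y_k)+\nu_k\in\p V(s,y_k),\\
d_k(s)\le H(s,y_k,p_k)-H(s,y_k,p_k-\nu_k)+\sigma_{K_k}(-\nu_k).
\end{gathered}
\end{equation}
The fields $V$ and $\Psi$ are RCLL and locally equi-Lipschitz. So, a.s., they are continuous in time, locally uniformly in $y$, outside a countable set of times. Fix $(s,\omega)$ where this continuity and the affinity in (R3) hold.

As $j\to\infty$, each limit point $(\gamma,v)$ of the pairs used at time $s$ gives a maximizer $y^\e=\gamma-(T-s)v$ of $W_\e(s,\cdot)$ on $Q^k_s$. Hence $\nu^\e=DW_\e(s,y^\e)$ is an outward normal to $Q^k_s$, and $-v^\top\nu^\e=\sigma_{K_k}(-\nu^\e)$. For a suitable limit point,
\[
\limsup_jd_{k,\e,j}(s)=H_\e(s,y^\e)-a(s,y^\e)+\sigma_{K_k}(-\nu^\e).
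\]
Let $\e\to0$ along a subsequence that realizes $d_k(s)$. We may assume that $y^\e\to y_k$, that $\nu^\e\to\nu_k$, and that the laws of $DV(s,x)$ under $\rho_\e(y^\e-x)dx$ converge weakly. The limit law is supported in $\p V(s,y_k)$ and has mean $p_k$. By (R3), $H_\e(s,y^\e)\to H(s,y_k,p_k)$. Together with (\ref{super}), this proves (\ref{dk}).

{\em Step 3: the lateral boundary.} Let $\tau=\theta\wedge\inf\{s\ge t:N(s)>R\}$ and $s<\tau$. The constants in this step may depend on $R$ and $\theta$, but not on $k$. By (\ref{coerc}), $|y_k|\le2R$. The gradient bound in (R1) extends to Clarke gradients, and $B(z(s),\delta_0)\subset Q^k_s$. Hence
\[
\delta_0|\nu_k|\le\nu_k^\top(y_k-z(s))\le R(1+|y_k|)+B_1|y_k-z(s)|\le C.
\]
Moreover,
\begin{equation}\label{sk}
(T-s)\sigma_{K_k}(-\nu_k)=\nu_k^\top y_k-\sigma_{\G_k}(\nu_k)\le\nu_k^\top(y_k-\gamma_0)\le C.
\end{equation}
Thus $d_k\le Ch$ a.e.\ on $[t,\tau)$.

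Take a subsequence that realizes $\limsup_kd_k(s)$ and along which $(y_k,\nu_k,p_k)\to(y,\nu,p)$. Since $Q^k_s\uparrow\OO_s$, we have $\nu\in\NN_s(y)$. Also $\liminf\sigma_{\G_k}(\nu_k)\ge\sigma_\G(\nu)$. By (\ref{sk}) and (\ref{normal}), $\limsup\sigma_{K_k}(-\nu_k)\le\sigma_K(-\nu)$. Therefore
\[
\limsup_kd_k(s)\le H(s,y,p)-H(s,y,p-\nu)+\sigma_K(-\nu).
\]
If $\nu=0$, the right-hand side vanishes. Otherwise, $y$ is a boundary point, and the half-line $\{p-\lambda\nu:\lambda\ge0\}$ lies in $\p V(s,y)$. Then the right-hand side vanishes by (R3) and (\ref{ray}). Let $k\to\infty$ in (\ref{mk}), and then $R\to\infty$. We obtain
\begin{equation}\label{mono}
\E^Am(t)\le\E^Am(\theta),\qquad t<\theta<T.
\end{equation}

{\em Step 4: the terminal time.} Select an $\F_\theta$-measurable $\eta\in\OO_\theta$ with $W(\theta,\eta)\ge m(\theta)-(T-\theta)$. On $\{N(\theta)\le R\}$, inequalities (\ref{coerc}) give $|\eta|\le2R+T$ and $V(\theta,\eta)\ge-2R-T$. Fix $\beta\in(0,1/2)$, and let
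\[
A_\theta=\{N(\theta)\le R,\ \dist(\eta,\G)\le\beta\delta_0/4\},\qquad\eta'=(1-\beta)\eta+\beta z(\theta).
\]
By (R2), $\P(\{N(\theta)\le R\}\setminus A_\theta)\to0$ as $\theta\uparrow T$. By (R1) and the mean value theorem for Clarke gradients, $W(\theta,\eta)\le W(\theta,\eta')+C_R\beta$ on $A_\theta$.

Note that $(1-\beta)\G+\beta B(\gamma_0,\delta_0)\subset\G$. So, for $\theta$ close to $T$, on $A_\theta$ the point $\eta'$ lies in a compact set $S\subset\Int\G$ that depends only on $R$ and $\beta$. Let a martingale $N'$ bound the Lipschitz constant of $V$ near $\{T\}\times S$. For small $\e$, we have $W_\e(T,\cdot)\le\e N'(T)$ on $S$. Lemma \ref{chain} for the constant path $\eta'$ gives
\[
\E^A\one_{A_\theta}W(\theta,\eta')\le2\e\,\E N'(T)+\E\int_\theta^T\sup_{y\in S}|H_\e-a|(s,y)\,ds.
\]
Outside $A_\theta$, we use $m(\theta)\le N(\theta)$. Letting $\theta\uparrow T$ in (\ref{mono}), we get
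\[
\E^Am(t)\le2\e\,\E N'(T)+C_R\beta+\E\bigl[N(T)\one_{\{\sup_sN(s)>R\}}\bigr].
\]
It remains to let $\e\to0$, then $\beta\to0$, and then $R\to\infty$. $\Box$

\subsection{The equation along a path}
{\em Proof of Theorem \ref{ThP}.} If $Q\subset\OO$, then (b) follows from Lemma \ref{lemJ}(ii). In general, (b) implies that $\Sigma_s=\p J(s,Y(s))$ is non-empty. Put $\chi_s(p)=H(s,Y(s),p)-u(s)^\top p$.

The concave function $e\mapsto\inf_{p\in\Sigma_s}p^\top e$ is finite on $\OO_s-Y(s)$, so it is differentiable a.e.\ there. At a point of differentiability, the infimum is attained at a single vector $\pi_s(e)$. We claim that, along a fixed sequence $\beta\downarrow0$,
\begin{equation}\label{pi}
DJ(s,Y(s)+\beta e)\to\pi_s(e)\quad\hbox{for a.e. }e\in\OO_s-Y(s).
\end{equation}
Indeed, these gradients are bounded by (b), and their limit points belong to $\Sigma_s$. By monotonicity of the superdifferential, $e^\top DJ(s,Y(s)+\beta e)\le e^\top p$ for all $p\in\Sigma_s$. So each limit point is a minimizer.

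Fix $v\in K$ and a ball $B(\gamma,\e)\subset\Int\G$, and put $e(s,x)=x-(T-s)v-Y(s)$. By (a), Lemma \ref{chain} applies to $J*\rho_{\beta\e}$ along the path $Y(s)+\beta e(s,\gamma)$, whose velocity is $(1-\beta)u+\beta v$. Stop at $\tau=\theta\wedge\inf\{s\ge t:N(s)>R\}$. Before $\tau$, the integrand is bounded by $C_R(h+|u|)$ for small $\beta$. Let $\beta\to0$. By (b) and (\ref{pi}),
\begin{equation}\label{mart}
J(s\wedge\tau,Y(s\wedge\tau))+\int_t^{s\wedge\tau}\HH^{\gamma,\e,v}ds'
\end{equation}
is a martingale, where
\[
\HH^{\gamma,\e,v}(s)=\int\rho_\e(x-\gamma)\,\chi_s\bigl(\pi_s(e(s,x))\bigr)dx.
\]
A continuous martingale of finite variation is constant. Hence, for a countable dense family of triples $(\gamma,\e,v)$, the processes $\HH^{\gamma,\e,v}$ coincide a.e.\ with one process $\HH$. It follows that, for a.e.\ $(s,\omega)$, the set $\Pi_s=\{p\in\Sigma_s:\chi_s(p)=\HH(s)\}$ contains $\pi_s(e)$ for a.e.\ $e\in\OO_s-Y(s)$.

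We show that $\Pi_s=\Sigma_s$ a.e. By (R3), $\Pi_s$ is closed and convex. Let $s\in(t,\theta)$ be such that $\dot Y(s)=u(s)$, and let $\nu\in\NN_s(Y(s))$. The function $s'\mapsto\sigma_\G(\nu)+(T-s')\sigma_K(-\nu)-\nu^\top Y(s')$ is non-negative and vanishes at $s$. So $\sigma_K(-\nu)+\nu^\top u(s)=0$. By (\ref{ray}), $\chi_s(p-\nu)=\chi_s(p)$ on $\Sigma_s$, and hence $\Pi_s-\nu\subset\Pi_s$.

Consider the upper semicontinuous concave functions $e\mapsto\inf_{\Pi_s}p^\top e$ and $e\mapsto\inf_{\Sigma_s}p^\top e$. They are finite and equal a.e., hence everywhere, on the open cone generated by $\OO_s-Y(s)$. Outside its closure, both equal $-\infty$, because there $\nu^\top e>0$ for some $\nu\in\NN_s(Y(s))$. By (F1), the functions coincide, and so $\Pi_s=\Sigma_s$.

Finally, $\HH\ge-C(h+N(1+|u|))$ by (\ref{H1}), and this lower bound is integrable. By (a), (b), and Lemma \ref{lemJ}(ii), $|J(s,Y(s))|$ is bounded by a martingale. Letting $R\to\infty$ in (\ref{mart}), we obtain the integrability of $\HH$ and (\ref{path}). $\Box$

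\medskip
{\em Proof of Corollaries \ref{cor} and \ref{loss}.} In the setting of Corollary \ref{cor}(i), we have $\OO_t=\Int\G$. Let $y,y'\in\G$, and let $u$ be optimal from $(t,y)$. Starting from $y'$, copy $u$, but switch off the $i$th component permanently as soon as a constraint $j$ with $a_{ji}>0$ becomes active. The new state stays in $\G$. If constraint $j$ becomes active at time $\tau$, then the original state satisfies $a_j^\top Y(\tau)\ge b_j-|a_j||y-y'|$. Hence $a_{ji}\int_\tau^Tu_i\,ds\le|a_j||y-y'|$. By symmetry,
\[
|J(t,y)-J(t,y')|\le C|y-y'|\,\E_t\sup_s|X(s)|.
\]
By right-continuity, this holds a.s.\ for all $t$ and all $y,y'\in\Int\G$. Thus Theorem \ref{ThP} applies to every $u\in U(t)$ with $Y(T)\in\G$. The choice $u=0$ gives Corollary \ref{cor}(i).

In case (B), $\OO_t=\R^n$ for $t<T$, and $H$ is strictly convex in $p$. So (R3) says that all generalized gradients are singletons, which is equivalent to continuous differentiability. Corollary \ref{cor}(ii) now follows from Theorem \ref{ThM}.

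Corollary \ref{loss} is obtained by subtracting $\E_tF(t,y,u)$ from (\ref{path}) with $\theta=T$. $\Box$

\section{Discussion and future development}
For concave problems with the growth bounds (\ref{growth}), condition (R3) plays two roles. In the interior, it excludes kinks such as those of Example \ref{ex1}, while it admits all kinks of the value function. On the boundary, it replaces the boundary values, which are in general unknown for $n>1$.

We used the interior of $\G$ for the approximation of controls and for the bounds on the normals. Contracts with an exactly prescribed total volume are therefore not covered. Neither are random sets $K$, such as those arising for Asian options in Section 6 of Dokuchaev (2017), or constraints on the state before time $T$ that do not follow from the terminal one. Concavity of the rewards is essential for our proofs of Lemma \ref{key} and Proposition \ref{dual}. We do not know a similar characterization at fixed $(t,\omega)$ for general non-concave rewards.

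\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bender, C., and Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. {\em Math. Finance} {\bf 26}, 461--491.

Bender, C., and Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. {\em Math. Finance} {\bf 27}, 902--925.

Bernard, P. (2013). Semi-concave singularities and the Hamilton--Jacobi equation. {\em Regul. Chaotic Dyn.} {\bf 18}; arXiv:1406.0793.

Bismut, J.-M. (1973). Conjugate convex functions in optimal stochastic control. {\em J. Math. Anal. Appl.} {\bf 44}, 384--404.

Cardaliaguet, P., and Souganidis, P. E. (2022). On first order mean field game systems with a common noise. {\em Ann. Appl. Probab.} {\bf 32}; arXiv:2009.12134.

Clarke, F. H. (1983). {\em Optimization and Nonsmooth Analysis}. Wiley.

Dokuchaev, N. (2017). First order BSPDEs in higher dimension for optimal control problems. {\em SIAM J. Control Optim.} {\bf 55}, 818--834. Numbering refers to the extended version, arXiv:1603.06825.

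Fu, G., Ruf, J., Shi, X., and Xu, Z. Q. (2026). Multi-asset liquidation in dark pools with adverse selection. arXiv:2607.27019.

Horst, U., Qiu, J., and Zhang, Q. (2016). A constrained control problem with degenerate coefficients and degenerate backward SPDEs with singular terminal condition. {\em SIAM J. Control Optim.} {\bf 54}; arXiv:1407.0108.

Peng, S. (1992). Stochastic Hamilton--Jacobi--Bellman equations. {\em SIAM J. Control Optim.} {\bf 30}, 284--304.

Qiu, J. (2026). Existence and uniqueness of viscosity solutions for stochastic Hamilton--Jacobi--Bellman equations. arXiv:2610.10806.

Qiu, J., and Wei, W. (2019). Uniqueness of viscosity solutions of stochastic Hamilton--Jacobi equations. {\em Acta Math. Sci.} {\bf 39}; arXiv:1807.04882.

Rockafellar, R. T. (1970). {\em Convex Analysis}. Princeton University Press.

Rockafellar, R. T., and Wets, R. J.-B. (1998). {\em Variational Analysis}. Springer.

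Rockafellar, R. T., and Wolenski, P. R. (2000). Convexity in Hamilton--Jacobi theory I: dynamics and duality. {\em SIAM J. Control Optim.} {\bf 39}, 1323--1350.
\par\endgroup
\end{document}
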